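# A Short Proof that Well-Formedness Characterizes Differential Privacy of Output-Distinct DiP Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

DiP automata model online algorithms that add Laplace noise to a stream of query answers, store noisy values in finitely many variables, and compare them. Chadha, Sistla, Viswanathan and Bhusal proved that a *well-formed* DiP automaton is $\mathfrak D\epsilon$-differentially private for some computable $\mathfrak D$ and all $\epsilon>0$. They proved the converse for output-distinct, strongly feasible automata, and showed that the resulting decision problem is PSPACE-complete. We give a short, self-contained proof of these results. Both directions of the characterization follow from estimating one quantity, the weighted $\ell_1$ distance from a change of input to a cone determined by a run. Our converse still assumes output distinction, but it does not need strong feasibility, and it holds at each fixed $\epsilon$.

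## 1. Introduction

Differential privacy [5, 6] limits how much the output of a computation can reveal about one person's data. For online algorithms such as the sparse vector technique, the limit must hold however many queries are processed. Proofs of such guarantees are delicate, and several published variants of that technique are not private [10].

Chadha, Sistla and Viswanathan [3] introduced DiP automata (DiPA) as a class of online algorithms for which privacy can be decided. Their automata have one storage variable. With Bhusal [4], they extended the theory to any number of variables. They call an automaton *well-formed* if it avoids four patterns of cycles and paths, and they show that this condition characterizes privacy for output-distinct, strongly feasible automata.

The proof in [4] is long. Sufficiency is a backward induction through nested integrals on an augmented automaton. Necessity is a separate probabilistic argument for each pattern, and two of these arguments rely on the analysis in [3].

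**Contributions.** We reprove the results of [4], for the same model and the same definition of well-formedness.

1. A well-formed DiPA is $\mathfrak D\epsilon$-differentially private for all $\epsilon>0$, with an explicit $\mathfrak D$ (Theorem 2).
2. An output-distinct DiPA that is not well-formed is not $\mathfrak D\epsilon$-differentially private for any $\mathfrak D,\epsilon>0$ (Theorem 6).
3. Well-formedness is decidable in PSPACE, and in polynomial time for a fixed number of variables (Theorem 5). Deciding privacy of output-distinct DiPA is PSPACE-hard (Theorem 8).

The proof considers all the samples of a run at once. The translations of the sample vector that respect the guards and fix the outputs form a cone. A change $\Delta$ in the input costs at most $\epsilon$ times the distance from $\Delta$ to this cone (Lemma 3). For output-distinct automata this distance also bounds the privacy cost from below, as one sees by following the inputs $0,\Delta,2\Delta,\dots$ (Lemma 7). These two lemmas contain all the probability in the paper. What remains is to show that the distances are bounded exactly when the four patterns are absent.

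Item 2 is stronger than its counterpart in [4], which assumes strong feasibility and finds violations for large $\epsilon$. The constant in item 1 is a worst-case formula, and is much larger than the values that the tool of [4] computes on its benchmarks. No result of [3] or [4] is used in our proofs.

**Organization.** Sections 2–4 recall the definitions. Section 5 proves sufficiency and gives the decision procedure. Section 6 proves necessity and hardness. Sections 7–9 cover related work, discuss the assumptions, and conclude.

## 2. Preliminaries

**Sequences.** Sequences are indexed from $0$. We write $\sigma[i]$ for an entry, $\sigma[i:j]$ for the entries $i,\dots,j-1$, and $C^m$ for $m$ repetitions of $C$.

**Laplace distribution.** For $b>0$, the distribution $\mathsf{Lap}(b,\mu)$ has density $\frac b2e^{-b|x-\mu|}$.

**Adjacency.** An input is a finite sequence over $\mathbb R\cup\{\tau\}$, where $\tau$ marks a step at which no query answer is read. Two inputs are *adjacent* if they have the same length, have $\tau$ in the same places, and differ by at most $1$ in every other place.

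## 3. DiPA

The model in this section is that of [4].

### 3.1 Syntax

A DiPA $\mathcal A$ has a finite set $Q$ of states, each either an *input* or a *non-input* state. It has an initial state, a finite output alphabet $\Gamma$, and storage variables $x_1,\dots,x_k$ with $k\ge1$. Each state carries rational parameters $(d,\mu,d',\mu')$ with $d,d'>0$. (The syntax of [4] also allows the value $0$, which does not define a probability distribution.) Let $d_{\min}$ and $d_{\max}$ be the least and greatest of all the parameters $d,d'$.

A *transition* consists of:

- a source state and a target state;
- a *guard*, which is a possibly empty conjunction of tests $\mathsf{insample}\ge x_i$ and $\mathsf{insample}<x_i$;
- an output in $\Gamma\cup\{\mathsf{insample},\mathsf{insample}'\}$;
- a set of variables that it *assigns*.

Distinct transitions from one state have mutually exclusive guards. Transitions from non-input states have the empty guard. On every path from the initial state, each variable is assigned before it is tested.

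In each step the automaton reads a real number $a$ if it is in an input state. Otherwise it reads $\tau$ and takes $a=0$. It independently draws
$$\mathsf{insample}\sim a+\mathsf{Lap}(d\epsilon,\mu),\qquad \mathsf{insample}'\sim a+\mathsf{Lap}(d'\epsilon,\mu').$$
It then takes the transition whose guard holds, emits its output, and copies $\mathsf{insample}$ into the assigned variables. If no guard holds, it stops.

### 3.2 Semantics

A *run* is a sequence $\rho=t_0\cdots t_{n-1}$ of consecutive transitions. All our runs begin at the initial state. The indices $0,\dots,n-1$ are its *positions*, and $i$ is an *input position* if $t_i$ leaves an input state. A *cycle* is a nonempty sequence of consecutive transitions that ends in the state where it starts.

An *output sequence* $\gamma$ consists of symbols of $\Gamma$ and open real intervals. We say that $\rho$ is a run on $\sigma$ producing $\gamma$ if:

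- the three sequences have the same length;
- $\sigma[i]$ is real exactly at the input positions;
- $\gamma[i]$ is the output of $t_i$ when that output is in $\Gamma$, and is an interval otherwise.

The set of such runs is $\mathsf{Runs}(\sigma,\gamma)$. It does not change when $\sigma$ is replaced by an adjacent input.

**Probability of computations.** Let $V$ index the samples that matter in $\rho$. It contains each position $i$, standing for $\mathsf{insample}$ at that step. It also contains an index $i'$ whenever $t_i$ outputs $\mathsf{insample}'$. An index is *public* if its sample is output.

For $v\in V$, let $d_v,\mu_v$ be the parameters of that sample, and put
$$\|z\|=\sum_{v\in V}d_v|z_v|\qquad(z\in\mathbb R^V).$$
The noise vector $Y$ has independent coordinates $Y_v\sim\mathsf{Lap}(d_v\epsilon,\mu_v)$. Its density is therefore proportional to
$$e^{-\epsilon\|y-\mu\|}.\tag{1}$$

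An input $\sigma$ gives a vector $a\in\mathbb R^V$ with $a_i=a_{i'}=\sigma[i]$, where $\tau$ counts as $0$. Let $E_{\rho,\gamma}\subseteq\mathbb R^V$ be the set of sample vectors that satisfy all guards of $\rho$ and whose public coordinates lie in the intervals given by $\gamma$. Then
$$\Pr[\epsilon,(\rho,\sigma,\gamma)]=\mathsf{Prob}[a+Y\in E_{\rho,\gamma}].$$
This is the iterated integral of [4], written as a single integral.

**Definition 1.** $\mathcal A$ is *$\mathfrak D\epsilon$-differentially private* if, for all adjacent $\sigma_1,\sigma_2$ and all $\gamma$,
$$\sum_{\rho\in\mathsf{Runs}(\sigma_1,\gamma)}\Pr[\epsilon,(\rho,\sigma_1,\gamma)]\le e^{\mathfrak D\epsilon}\sum_{\rho\in\mathsf{Runs}(\sigma_2,\gamma)}\Pr[\epsilon,(\rho,\sigma_2,\gamma)].$$
It is *differentially private* if one constant $\mathfrak D>0$ works for every $\epsilon>0$.

## 4. Well-formed DiPA

**Dependency graph of a run.** Position $j$ *reads* position $i$ if $t_j$ tests a variable $x$ whose last assignment before $j$ is at $i$. The *dependency graph* $G_\rho$ has the positions as vertices. Such a test contributes the edge $i\to j$ if it is $\mathsf{insample}\ge x$, and the edge $j\to i$ if it is $\mathsf{insample}<x$. Thus every edge points toward the sample that must be larger, and its later endpoint reads its earlier endpoint. A position that reads another is an input position, since its guard is nonempty.

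A run is *feasible* if $G_\rho$ is acyclic. This holds exactly when some sample values satisfy all its guards. Indeed, a topological order supplies such values. Conversely, a directed cycle contains an edge that goes back in time, and that edge imposes a strict inequality, so no values satisfy it.

**The four patterns.** A cycle is *non-leaking* if no variable is both assigned and tested in it. The following definitions are from [4]. Paths are directed and have at least one edge.

**Definition 2.**

- A *leaking cycle* is a run $\rho$ ending in a cycle $C$, such that some variable is both assigned and tested in $C$, and $\rho C^m$ is feasible for all $m\ge0$.
- A *leaking pair* is a feasible run with two non-overlapping non-leaking cycles $C_1,C_2$, in either order, and a path $p_1,\dots,p_\ell$ in its dependency graph, such that $p_1$ is on $C_1$, $p_\ell$ is on $C_2$, $p_2<p_1$, and $p_{\ell-1}<p_\ell$.
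- A *disclosing cycle* is a feasible run ending in a non-leaking cycle on which some input position outputs a real value.
- A *privacy violating path* is a feasible run with a non-leaking cycle $C$ and a path $p_1,\dots,p_\ell$ in its dependency graph, such that either
  - (a) $p_1$ outputs $\mathsf{insample}$, $p_\ell$ is on $C$, and $p_{\ell-1}<p_\ell$; or
  - (b) $p_\ell$ outputs $\mathsf{insample}$, $p_1$ is on $C$, and $p_2<p_1$.

A DiPA is *well-formed* if it has none of these.

We need to know what repeating a non-leaking cycle does to the graph.

**Proposition 1.** *Let $\rho=\alpha C\beta$ be feasible, with $C$ a non-leaking cycle, and let $m\ge1$. Then $\alpha C^mC\beta$ is feasible. Its dependency graph consists of $G_\rho$, placed on $\alpha$, the last $C$ and $\beta$, together with $m$ copies of each position $i$ of $C$. Each copy reads the same positions as $i$, with the same edge directions, and has no other edges. The positions it reads lie in $\alpha$.*

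*Proof.* A variable tested in $C$ is not assigned in $C$, so in every repetition its last assignment is the same position of $\alpha$. A test in $\beta$ that read a position of $C$ now reads the corresponding position of the last repetition. All other tests are unaffected. This proves the description of the graph. Sending each copy to its original maps edges to edges of the acyclic graph $G_\rho$, so the new graph is acyclic. ∎

## 5. Well-formed DiPA are Differentially Private

Put $N=|Q|\,k^k$ and $K=(k+1)N$.

**Theorem 2.** *A well-formed DiPA is $\mathfrak D\epsilon$-differentially private for every $\epsilon>0$, where $\mathfrak D=3Kd_{\max}$. In particular, such a constant can be computed in polynomial time.*

Fix a run $\rho$. A *displacement* is the difference of the vectors of two adjacent inputs. That is, it is a vector $\Delta\in[-1,1]^V$ that vanishes at non-input positions and has $\Delta_{i'}=\Delta_i$. A *shift* is an element of the cone
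$$S_\rho=\{s\in\mathbb R^V:\ s_i\le s_j\text{ for every edge }i\to j,\ \ s_v=0\text{ for every public }v\}.$$

**Lemma 3.** *For all $a,\Delta\in\mathbb R^V$, $s\in S_\rho$ and $E=E_{\rho,\gamma}$,*
$$\mathsf{Prob}[a+Y\in E]\le e^{\epsilon\|s-\Delta\|}\,\mathsf{Prob}[a+\Delta+Y\in E].$$

*Proof.* Adding $s$ preserves every guard and every output, so $a+Y\in E$ implies $a+s+Y\in E$. By (1) and the triangle inequality, the density of $a+s+Y$ is at most $e^{\epsilon\|s-\Delta\|}$ times that of $a+\Delta+Y$. ∎

So we want a shift that agrees with $\Delta$ at all but boundedly many positions. The next lemma identifies the exceptions.

**Lemma 4.** *Suppose $\mathcal A$ has no leaking cycle. Then every feasible run can be written as*
$$\rho=C_1u_1C_2\cdots u_{r-1}C_r\qquad(r\le N),$$
*where each $u_i$ is one transition and each $C_i$ is empty or a non-leaking cycle. At most $K$ positions are read or lie outside the $C_i$.*

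*Proof.* Fix sample values $z_0,\dots,z_{n-1}$ that satisfy the guards. For $0\le i\le n$, let $\eta_i\in\mathbb R^k$ be the contents of the variables after $i$ steps, with unassigned variables holding $0$. The *type* of time $i$ is the current state together with the relative order, including ties, of the coordinates of $\eta_i$. There are at most $N$ types.

Suppose times $i<j$ have the same type, and let $C=\rho[i:j]$. There is an increasing bijection $h$ of $\mathbb R$ with $h(\eta_i)=\eta_j$ coordinatewise. Transitions only compare and copy values. Hence the samples $h^m(z_i),\dots,h^m(z_{j-1})$ execute $C$ from the contents $h^m(\eta_i)$ to the contents $h^{m+1}(\eta_i)$. These executions concatenate, so $\rho[0:j]\,C^m$ is feasible for all $m$. Since $\mathcal A$ has no leaking cycle, $C$ is non-leaking.

Now let $C_1$ extend from time $0$ to the last time of the same type. If the run has not ended, let $u_1$ be the next transition and repeat from the time after it. The $C_i$ start at different types, so $r\le N$.

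A position of $C_i$ is not read within $C_i$. If it is read at all, it must be the last assignment in $C_i$ to some variable. So each $C_i$ contains at most $k$ positions that are read, and the total count is at most $kN+N-1<K$. ∎

*Proof of Theorem 2.* Let $\rho$ be feasible and let $\Delta$ be a displacement. Decompose $\rho$ as in Lemma 4. Call a position *free* if it lies in some $C_i$ and is not read. All but at most $K$ positions are free, and every neighbour of a free position is earlier than it.

Let $U$ be the set of positions reached by a path from a free position. Let $L$ be the set of positions from which a path reaches a free position. Well-formedness gives three facts.

1. *No path joins two free positions. Hence $U$, $L$ and the set of free positions are pairwise disjoint.* Such a path $p_1,\dots,p_\ell$ would have $p_2<p_1$ and $p_{\ell-1}<p_\ell$. If its ends lie in different cycles $C_i$, it gives a leaking pair. If they lie in the same one, repeat that cycle once and replace $p_1$ by its copy. By Proposition 1, this again gives a leaking pair.
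2. *No position of $U\cup L$ outputs $\mathsf{insample}$.* Otherwise $\rho$ is a privacy violating path.
3. *If a free position $i$ outputs a real value, then $\Delta_i=0$.* Otherwise $i$ is an input position, and the prefix of $\rho$ ending with its cycle is a disclosing cycle.

Define
$$s_v=\begin{cases}\Delta_v&\text{if }v\text{ is a free position},\\ 1&\text{if }v\in U,\\ -1&\text{if }v\in L,\\ 0&\text{otherwise, including all indices }i'.\end{cases}$$
Consider an edge $i\to j$. If $i$ is free or in $U$, then $s_j=1$. If $j$ is free or in $L$, then $s_i=-1$. In the remaining case $s_i\le0\le s_j$. So $s_i\le s_j$ in every case. By facts 2 and 3, $s$ vanishes at public indices. Thus $s\in S_\rho$.

A free position $i$ contributes nothing to $\|s-\Delta\|$, and by fact 3 neither does $i'$. Any other position contributes at most $2d_{\max}$, and its primed index at most $d_{\max}$. Hence $\|s-\Delta\|\le\mathfrak D$.

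Lemma 3 now gives the inequality of Definition 1 term by term for feasible runs. Infeasible runs have probability $0$. ∎

**Example.** The range query automaton of [4] stores two noisy thresholds in non-input steps. It loops while the noisy queries lie between them, and stops at the first one above both or below both. All its parameters $d$ equal $1/4$. Shift the lower threshold by $-1$, the upper one by $1$, and each loop sample by $\Delta_i$. Shift the exit sample, if there is one, by $1$ or $-1$ according to its side. Then $\|s-\Delta\|\le\frac14+\frac14+\frac24=1$, so Lemma 3 gives $\epsilon$-differential privacy.

The decision procedure tracks reachability among stored positions, as in [4]. Lemma 4 lets it detect leaking cycles by counting.

**Theorem 5.** *Well-formedness is decidable in PSPACE, and in polynomial time when $k$ is fixed.*

*Proof.* We search nondeterministically for a pattern, guessing a run one transition at a time. We *retain* the last assignment position of each variable, and at most two further marked positions. We store the current state, which retained position each variable or mark refers to, and the reachability relation among retained positions in the graph built so far. The numerical indices of the positions are not stored.

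A new position is adjacent only to retained positions. We can therefore update reachability by adding its edges and taking the transitive closure. We reject if this creates a directed cycle, and then forget the positions that are no longer retained. In this way we can guess exactly the feasible runs.

*Leaking cycles.* One exists if and only if some feasible run has more than $K$ positions that are read. The "if" direction is Lemma 4. For the other, each of the $m$ appended blocks $CC$ in $\rho C^{2m}$ contains a position that is read. To count these positions, we keep a counter up to $K+1$ and an "already read" flag on each retained position.

*The other patterns.* We guess where each required cycle begins and ends. We check that it is a non-leaking cycle by remembering its first state and the sets of variables it assigns and tests. For a disclosing cycle, it only remains to see an input position with a real output on the cycle.

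For the remaining patterns we mark two positions $u,v$, which may coincide. They stand for $(p_2,p_{\ell-1})$ in a leaking pair, for $(p_1,p_{\ell-1})$ in a violating path of kind (a), and for $(p_2,p_\ell)$ in kind (b). At the end of the run we check that $u=v$ or that $u$ reaches $v$. Each other requirement says that a marked position outputs $\mathsf{insample}$, or that a position on a given cycle reads a marked position through an edge of a given direction. These are checked when the position in question is guessed.

The search uses $O(k^2+\log|\mathcal A|)$ bits. Savitch's theorem [11], that nondeterministic space $f\ge\log n$ is contained in deterministic space $O(f^2)$, gives the PSPACE bound. For fixed $k$ the configuration graph has polynomial size and can be searched directly. ∎

## 6. Differentially Private Output-Distinct DiPA are Well-formed

**Definition 3** ([4])**.** A DiPA is *output-distinct* if any two distinct transitions from the same state have different outputs, at least one of which is in $\Gamma$.

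In such an automaton, an output sequence is produced by at most one run.

**Theorem 6.** *Let $\mathcal A$ be output-distinct and not well-formed. Then there are no $\mathfrak D,\epsilon>0$ for which $\mathcal A$ is $\mathfrak D\epsilon$-differentially private.*

The proof rests on a converse to Lemma 3. Write $\operatorname{dist}(\Delta,S_\rho)=\inf_{s\in S_\rho}\|s-\Delta\|$.

**Lemma 7.** *Let $\mathcal A$ be output-distinct and $\mathfrak D\epsilon$-differentially private for some $\mathfrak D,\epsilon>0$. Then $\operatorname{dist}(\Delta,S_\rho)\le\mathfrak D$ for every feasible run $\rho$ and every displacement $\Delta$.*

*Proof.* Let $\gamma$ be the output sequence of $\rho$ in which every interval is $(-1,1)$, and let $E=E_{\rho,\gamma}$. For integers $T\ge0$, put $\pi_T=\mathsf{Prob}[T\Delta+Y\in E]$.

Place the positions in $(-1,1)$ in a topological order of $G_\rho$, and set the primed coordinates to $0$. This gives an interior point of $E$, so $\pi_0>0$. The inputs with vectors $T\Delta$ and $(T+1)\Delta$ are adjacent, and $\rho$ is the only run producing $\gamma$. Applying privacy $T$ times gives
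$$\pi_0\le e^{\mathfrak D\epsilon T}\pi_T.\tag{2}$$

Next, $E$ lies within a bounded distance of $S_\rho$. The function $\phi(x)=\operatorname{sgn}(x)\max(|x|-1,0)$ is nondecreasing, vanishes on $(-1,1)$, and moves each number by at most $1$. Applied coordinatewise, it sends each $z\in E$ to a point of $S_\rho$ within distance $B=\sum_vd_v$.

Let $c=\operatorname{dist}(\Delta,S_\rho)$. Since $S_\rho$ is a cone, $\operatorname{dist}(T\Delta,S_\rho)=Tc$. Therefore $T\Delta+Y\in E$ implies $\|Y\|\ge Tc-B$. For $0<\lambda<\epsilon$, the expectation $M=\mathbb E\,e^{\lambda\|Y\|}$ is finite by (1). Markov's inequality and (2) give
$$0<\pi_0\le Me^{\lambda B}\,e^{(\mathfrak D\epsilon-\lambda c)T}.$$
As $\pi_0$, $M$ and $B$ do not depend on $T$, we must have $\lambda c\le\mathfrak D\epsilon$. Letting $\lambda\to\epsilon$ gives $c\le\mathfrak D$. ∎

*Proof of Theorem 6.* By Lemma 7, it suffices to find, for each $m\ge 1$, a feasible run and a displacement $\Delta$ such that every shift $s$ satisfies
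$$\sum_v|s_v-\Delta_v|\ge m.\tag{3}$$
The distance is then at least $m\,d_{\min}$, which is unbounded.

We specify $\Delta$ on some input positions, set it to $0$ at all other positions, and put $\Delta_{i'}=\Delta_i$. Observe that if there is a path from $u$ to $v$ and $\Delta_u-\Delta_v=1$, then $s_u\le s_v$ forces
$$|s_u-\Delta_u|+|s_v-\Delta_v|\ge1.\tag{4}$$

*Leaking cycle.* Use the run $\rho C^{2m}$. Some variable is assigned in the first half of each appended block $CC$ and tested in its second half. So the block contains positions $i<j$ such that $j$ reads $i$. Choose one such pair in each block. Set $\Delta_j=-1$ if the edge is $i\to j$, and $\Delta_j=1$ if it is $j\to i$. Summing (4) over these $m$ disjoint pairs gives (3).

*Leaking pair.* Apply Proposition 1 to each of the two cycles in turn. This gives copies $u_1,\dots,u_m$ of $p_1$ and $v_1,\dots,v_m$ of $p_\ell$. Since $p_1$ reads $p_2$ and $p_\ell$ reads $p_{\ell-1}$, each sequence $u_r,p_2,\dots,p_{\ell-1},v_r$ is a path. Set $\Delta_{u_r}=1$ for all $r$, and sum (4) over the pairs $(u_r,v_r)$.

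*Disclosing cycle.* Use Proposition 1 to make $m$ copies of the input position with a real output, and set $\Delta=1$ on them. This gives $m$ public indices at which $\Delta=1$ and $s=0$.

*Privacy violating path.* In case (a), make $m$ copies of $p_\ell$. Each is reachable from the public position $p_1$, so $s\ge0$ on it. Set $\Delta=-1$ on the copies. In case (b), make $m$ copies of $p_1$. Each reaches the public position $p_\ell$, so $s\le0$ on it. Set $\Delta=1$ on the copies. In both cases every copy contributes at least $1$ to (3). ∎

Theorems 2, 5 and 6 put the privacy problem for output-distinct DiPA in PSPACE. For the lower bound we follow [4] in encoding a tape cell by the order of two variables.

**Theorem 8.** *Deciding whether an output-distinct DiPA is differentially private is PSPACE-hard, even when all states are input states.*

*Proof.* We reduce from the standard PSPACE-complete problem of whether a deterministic Turing machine halts, when it is confined to a given binary tape of $n$ cells. Use variables $x,y_1,\dots,y_n$, and let every state be an input state with parameters $(1,0,1,0)$. There are four kinds of transitions for cell $i$:

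| Operation | Guard | Assigns | Output |
|---|---|---|---|
| write 1 | $\mathsf{insample}\ge x$ | $y_i$ | 1 |
| write 0 | $\mathsf{insample}<x$ | $y_i$ | 0 |
| scan 1 | $x\le\mathsf{insample}<y_i$ | nothing | 1 |
| scan 0 | $y_i\le\mathsf{insample}<x$ | nothing | 0 |

The automaton first assigns $x$, with an empty guard and output $0$, and then writes the initial tape. After that it keeps the machine's state and head position in its own state. It simulates a step by scanning the current cell and then writing the bit that the machine prescribes. Halting states have no transitions. The only branching is between the two scans of a cell, and these have exclusive guards and different outputs. So we obtain an output-distinct DiPA in polynomial time.

Scanning the wrong bit is impossible. Scanning the right bit is always possible if the written samples are chosen different from $x$. Hence the feasible runs are exactly the prefixes of the correct simulation.

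If the machine halts, feasible runs have bounded length. Each of the four patterns yields arbitrarily long feasible runs, by definition or by Proposition 1. So the automaton is well-formed, and it is private by Theorem 2.

If the machine does not halt, each simulated step reads the position stored in some $y_i$ and then overwrites $y_i$. The number of positions that are read is then unbounded. By Lemma 4 there is a leaking cycle, and by Theorem 6 the automaton is not private. ∎

## 7. Related Work

**Comparison with [3, 4].** The model, the dependency graph, the four patterns and the theorems reproved here are due to Chadha, Sistla, Viswanathan and Bhusal [4], building on [3]. Our values $\pm1$ on $U$ and $L$ correspond to the offsets that their induction attaches to stored values. Lemmas 3 and 4 replace that induction, together with the augmented automaton and its transition weights. Lemma 7 replaces their four probabilistic arguments, including the construction of inputs from weighted paths and the confinement of samples to narrow bands. The proofs of Theorems 5 and 8 are streamlined versions of theirs.

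**Privacy proof construction.** Lemma 3 is the familiar argument of shifting Laplace noise. It appears in the analysis of the sparse vector technique [6], in the coupling proofs of Barthe et al. [1], and in the randomness alignments of Zhang and Kifer [12].

The closest work in method is that of Farzan, Li, Nikolov and Nittoor [7], who obtain decision procedures for privacy from couplings. As we recall it, that work relates linear constraints on shifts to the graph conditions of [3]. We have not made a detailed comparison with its full text, and we claim no priority for the idea that shifts give complete privacy proofs for comparison-based programs.

**Lower bounds.** Inequality (2) is group privacy [6], which also drives packing lower bounds such as those of Hardt and Talwar [8]. We apply it along a ray of inputs with the run held fixed.

**Register automata.** Classifying variable contents up to automorphisms of the data domain, as in Lemma 4, is a standard technique for automata over infinite alphabets [2, 9].

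## 8. Discussion

**Strong feasibility.** This assumption of [4] requires that, in a feasible run, a dependency path between two non-input positions lead from a smaller mean to a larger one. We do not need it, because in Lemma 7 the means affect only the constants $\pi_0$ and $M$.

**Output distinction.** This is needed for (2), where it identifies the probability of an output with that of a single run. As noted in [4], it cannot simply be dropped. An automaton that always reads an input, never stops and always prints the same symbol is private, whatever cycles it has.

**The constant $\mathfrak D$.** Lemmas 3 and 7 together give an exact criterion. For any $\mathfrak D,\epsilon>0$, an output-distinct DiPA is $\mathfrak D\epsilon$-differentially private if and only if
$$\sup_{\rho\text{ feasible}}\ \sup_{\Delta\text{ a displacement}}\operatorname{dist}(\Delta,S_\rho)\le\mathfrak D.$$
In particular, the best constant depends neither on $\epsilon$ nor on the means. For well-formed automata, Theorem 2 bounds this supremum crudely. We do not address how to compute it.

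## 9. Conclusions

The privacy cost of a run is controlled by the distance from a displacement to the cone of shifts. In a well-formed DiPA, a shift can follow the displacement at all but boundedly many positions. Each forbidden pattern forces arbitrarily many disagreements, and for output-distinct automata these are violations of privacy. Characterizing privacy without output distinction requires comparing sums over several runs, which this argument does not do.
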